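# A short time-domain proof of the stability and rate theorems for gradient descent consensus with quadratic costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zanella, Varagnolo, Cenedese, Pillonetto and Schenato obtained a stepsize range and a rate bound for a gradient descent variant of Newton-Raphson consensus. Their setting has scalar, strictly convex quadratic costs and synchronous communication through a fixed symmetric consensus matrix. In the same setting, we prove both results with one telescoping sum and the triangle inequality, without state-space transformations or transfer functions. The stability proof covers all positive curvatures, whereas the original test can succeed only when every curvature is smaller than 2. The rate formulae are recovered with one sign corrected. We also prove the companion theorem on Newton-Raphson consensus, correcting a misprint in its statement.**

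***Index Terms*— distributed optimization, consensus algorithms, gradient descent, Newton-Raphson methods, stability, rate of convergence**

## I. Introduction

Agents that minimize a sum of private costs must choose a stepsize, and they need to know which choices are safe and how fast these are. Zanella et al. [1] answered both questions, for quadratic costs, for Newton-Raphson consensus [2] and for its gradient descent variant [3]. Their principal results concern the latter: a closed-form stability range [1, Thm. 3] and the accompanying rate bound [1, Thm. 4]. This paper gives a simpler proof of these results.

The work related to ours falls into three groups: frequency-domain analyses, Lyapunov analyses, and estimates on norms of sequences.

The argument of [1] belongs to the first group. It builds a feedback system of order $2N$, splits it into $N$ blocks by two changes of coordinates, and sets aside a cancelled pole. It then maximizes the gains of the blocks over the unit circle and invokes the small-gain theorem. We know of no other proof of its two theorems. For other gradient tracking schemes, Tian, Chai and Xu [4] obtain exact worst-case rates from transfer functions acting on the increments of the iterates, and Wang et al. [5] certify rates by eigenvalue perturbation.

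In the second group, [6] treats Newton-Raphson consensus for general costs by a separation of time scales. Li and Yan [7] analyze the NIDS iteration, which includes the algorithm studied here when its stepsize equals 1.

The third group comes from input-output stability theory [8], where truncated weighted norms, loop shifts and telescoping sums are standard. Related techniques were brought to optimization algorithms in [9], [10].

We borrow these elementary devices, together with the small-gain idea of bounding a signal by a fraction of itself. Our contribution is the change of variable (6), which reduces stability to the single inequality (8). The same telescoping sum then gives the rate. No result from the literature is needed in the proofs, and Theorems 1, 3 and 4 carry the numbers they have in [1].

## II. Problem formulation and notation

There are $N\ge2$ agents with costs $\psi_i(x)=\frac12a_i(x-b_i)^2$, where $a_i>0$. The sum of the costs is minimized at
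$$x^*=\frac{\sum_i a_ib_i}{\sum_i a_i}.$$
The agents communicate through a symmetric matrix $P$ with non-negative entries and $P\mathbb 1=\mathbb 1$. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_N$, and we assume, as in [1], that
$$\sigma:=\max_{i\ge2}|\lambda_i|<1 .$$
Also as in the analysis of [1], there is one communication round per iteration. For $M$ rounds, replace $P$ by $P^M$.

The stepsize is $\varepsilon>0$, and we write
$$p:=1-\varepsilon,\qquad L:=I-P,\qquad \Delta:=I-\operatorname{diag}[a],\qquad \delta:=\max_i|1-a_i| .$$
The vector $x(k)\in\mathbb R^N$ collects the local estimates, and $e(k):=x(k)-x^*\mathbb 1$ is the error. The *rate of convergence* is $\limsup_k|e(k)|^{1/k}$.

Here $|\cdot|$ is the Euclidean norm or the induced matrix norm, so $|\Delta|=\delta$. The symbol $\odot$ and fractions of vectors act entrywise. We denote by $v^\parallel$ and $v^\perp$ the orthogonal projections of $v$ onto the span of $\mathbb 1$ and onto its complement. For a sequence $f$ we set $f^+(k):=f(k+1)$. The letter $C$ denotes constants that do not depend on time.

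## III. Distributed Newton-Raphson

For quadratic costs, the first algorithm runs two independent consensus iterations.

> **Algorithm 1** Newton-Raphson Consensus [2], quadratic costs
>
> *(initialization)* $x(0)=0$, $\ y(0)=a\odot b$, $\ z(0)=a$
>
> *(main algorithm)* for $k=1,2,\dots$
>
> $\quad y(k)=Py(k-1),\qquad z(k)=Pz(k-1)$
>
> $\quad x(k)=p\,x(k-1)+\varepsilon\,\dfrac{y(k)}{z(k)}$

The argument here is essentially that of [1]. With $v:=a\odot(b-x^*\mathbb 1)$ we have $\mathbb 1^Tv=0$ and
$$e(k)-p\,e(k-1)=\varepsilon\,\frac{P^kv}{P^ka}.\tag{1}$$
The entries of $P^ka$ lie between $\min_i a_i$ and $\max_i a_i$, and $|P^kv|\le\sigma^k|v|$. Hence
$$|e(k)|\le C\sum_{j=0}^k|p|^{k-j}\sigma^j\le C(k+1)\max\{|p|,\sigma\}^k .$$

Both terms of the maximum are needed. If $b=\mathbb 1$, then $e(k)=-p^k\mathbb 1$. If $a\odot b$ is an eigenvector of $P$ whose eigenvalue has modulus $\sigma$, then $v=a\odot b$. The right side of (1) then has norm at least $\varepsilon\sigma^k|v|/\max_i a_i$, so the rate is at least $\sigma$. This proves the following.

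**Theorem 1** *For every positive vector $a$ and every $\varepsilon\in(0,2)$, Algorithm 1 converges to $x^*\mathbb 1$. Its worst rate over $b$ is $\max\{|1-\varepsilon|,\sigma\}$. The best value of this rate is $\sigma$, reached exactly when $|1-\varepsilon|\le\sigma$.*

In [1] the last condition is misprinted as $|\varepsilon|\le1-\sigma$.

## IV. Distributed Gradient Descent

The second algorithm tracks only the average of $\widetilde g_i(x_i):=x_i-\psi_i'(x_i)$. In vector form, $\widetilde g(x)=\Delta x+a\odot b$.

> **Algorithm 2** Distributed Gradient Descent [3]
>
> *(initialization)* $x(0)=y(0)=0$, $\ \widetilde g(x(-1)):=0$
>
> *(main algorithm)* for $k=1,2,\dots$
>
> $\quad y(k)=P\big(y(k-1)+\widetilde g(x(k-1))-\widetilde g(x(k-2))\big)$
>
> $\quad x(k)=p\,x(k-1)+\varepsilon\,y(k)$

### A. Transformation of Algorithm 2 into a recursion for the increments

For $k\ge0$ let $d:=x^+-x$ and $w:=x^+-px=\varepsilon y^+$. The update of $y$ reads
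$$w^+=P(w+\varepsilon\Delta d).\tag{2}$$
Substituting $w^+=d^++\varepsilon x^+$ and $w=pd+\varepsilon x^+$ gives
$$d^++\varepsilon Lx^+=P(pI+\varepsilon\Delta)\,d.\tag{3}$$
By induction, $\mathbb 1^Ty^+=\mathbb 1^T\widetilde g(x)$. Since $d=\varepsilon(y^+-x)$, it follows that
$$\mathbb 1^Td=-\varepsilon\,a^Te.\tag{4}$$
Now $Le=Lx$, and the linear map $e\mapsto(Le,a^Te)$ is injective, because $\ker L$ is spanned by $\mathbb 1$ and $a^T\mathbb 1>0$. Thus (3) and (4) give
$$|e^+|\le C\,(|d|+|d^+|).\tag{5}$$

It therefore suffices to show that the increments $d$ decay. We measure sequences by
$$\langle f,g\rangle:=\sum_{k=0}^{T}r^{-2k}f(k)^Tg(k),\qquad \|f\|^2:=\langle f,f\rangle ,$$
where $r>0$ and the horizon $T$ is finite but arbitrary.

**Lemma 2**

*(a) If $f(0)=0$ and $K$ is symmetric and positive semidefinite, then $\langle f^+-rf,\ K(f^++rf)\rangle\ge0$.*

*(b) If $|f^+|\le\rho|f|+|h|$ at every step, with $0\le\rho<r$, then $(r-\rho)\|f\|\le r|f(0)|+\|h\|$.*

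*Proof.* The sum in (a) telescopes to $r^{-2T}f(T+1)^TKf(T+1)$. For (b), shifting the index gives $r\|f\|\le r|f(0)|+\|f^+\|$, and $\|f^+\|\le\rho\|f\|+\|h\|$. ∎

### B. Stability analysis

Take $r=1$ and $0<\varepsilon<2$. Split the stepsize as $\varepsilon=\alpha+\beta$ with $\alpha:=\min\{\varepsilon,1\}$, so that $0\le\beta<1$ and $\alpha\beta=\beta$. When $\varepsilon\le1$, this is simply $\alpha=\varepsilon$ and $\beta=0$.

The matrix $S:=I-\frac\alpha2L$ is positive definite, since $\alpha\le1$ and $\lambda_N>-1$. It commutes with $L$, so $K:=\frac\alpha2S^{-1}L$ is symmetric and positive semidefinite. Define
$$u:=S^{-1}(d+\alpha Lx)=d+K(x^++x).\tag{6}$$
Add $\beta Pd=\beta d-\beta L(x^+-x)$ to both sides of (3). The left side becomes $(d^++\alpha Lx^+)+\beta(d+\alpha Lx)$, and so
$$u^++\beta u=S^{-1}PE\,d,\qquad E:=(1-\alpha)I+\varepsilon\Delta.\tag{7}$$

By (6) and Lemma 2(a), $\|d\|^2\le\langle d,u\rangle$, whence $\|d\|\le\|u\|$. Applying Lemma 2(b) to (7), we obtain
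$$\|d\|\le\|u\|\le\frac{|u(0)|}{1-\beta}+\theta\,|S^{-1}P|\,\|d\|,\qquad\theta:=\frac{|E|}{1-\beta}.\tag{8}$$
If $\theta|S^{-1}P|<1$, then $\|d\|$ is bounded independently of $T$. In that case $d(k)\to0$, and $e(k)\to0$ by (5). It remains to check this condition.

**Theorem 3** *Let $a$ be any positive vector, and let*
$$\varepsilon_1:=\frac2{1+\delta},\qquad\varepsilon_2:=\frac{2(1-\sigma)}{1-\sigma+2\delta\sigma},\qquad\varepsilon_c:=\min\{\varepsilon_1,\varepsilon_2\}.$$
*For every $\varepsilon\in(0,\varepsilon_c)$, Algorithm 2 converges to $x^*\mathbb 1$.*

*Proof.* The condition $\theta|S^{-1}P|<1$ says that $\theta|\lambda|+\frac\alpha2(1-\lambda)<1$ at each eigenvalue $\lambda$ of $P$. The left side is convex in $\lambda$, so it is enough to test $\lambda=1$ and $\lambda=-\sigma$:
$$\theta<1,\qquad 2\sigma\theta+\alpha(1+\sigma)<2.\tag{9}$$

If $\varepsilon\le1$, then $\theta=\max_i|1-\varepsilon a_i|$. This is less than 1 because $0<\varepsilon a_i\le\varepsilon(1+\delta)<2$. Also $\theta\le1-\varepsilon+\varepsilon\delta$, so
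$$2\sigma\theta+\varepsilon(1+\sigma)\le2\sigma+\varepsilon(1-\sigma+2\delta\sigma)<2 .$$

If $\varepsilon>1$, then $\alpha=1$ and $\theta=\varepsilon\delta/(2-\varepsilon)$. The two inequalities in (9) are then exactly $\varepsilon<\varepsilon_1$ and $\varepsilon<\varepsilon_2$. ∎

Theorem 3 is stated in [1] without any restriction on $\delta$. The test used there, [1, (25)], requires $\delta\varepsilon<1-|1-\varepsilon|$, which fails for every $\varepsilon>0$ once $\delta\ge1$. The proof above includes this case.

For large networks, note that (9) involves only the negative end of the spectrum. Hence $\sigma$ may be replaced in $\varepsilon_2$ by $\max\{0,-\lambda_N\}$. In particular, if $\lambda_N\ge-1/3$, every $\varepsilon\in(0,\varepsilon_1)$ gives convergence, however small the spectral gap. The same threshold $-1/3$ appears for NIDS in [7].

### C. Convergence rate analysis

For $r>\max\{\sigma,|p|\}$ define
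$$\mu:=\max\Big\{\frac{1-r}{r-p},\frac{1+r}{r+p}\Big\},\qquad F(r):=\frac{\varepsilon}{r-|p|},\qquad G(r):=\frac{\varepsilon\sigma\mu}{r-\sigma}.$$
These are the gains $\mathcal F(1/r,\varepsilon)$ and $\mathcal G(1/r,\varepsilon)$ of [1], with the two branches of $\mathcal G$ written as one maximum. We derive them directly.

Suppose also that $r\le1$. Let $s:=(x^++rx)^\perp$ and $t:=(x^+-rx)^\perp$, so that
$$2r\,d^\perp=(r-1)s+(r+1)t,\qquad 2r\,w^\perp=(r-p)s+(r+p)t .$$
By Lemma 2(a), $\langle s,t\rangle\ge0$. On expanding the squared norms, the cross term is therefore non-positive for $d^\perp$ and non-negative for $w^\perp$. Comparing the coefficients of $\|s\|^2$ and $\|t\|^2$ gives $\|d^\perp\|\le\mu\|w^\perp\|$.

Projecting (3) and (2), we find
$$|(d^+)^\parallel|\le|p|\,|d^\parallel|+\varepsilon|(\Delta d)^\parallel|,\qquad|(w^+)^\perp|\le\sigma|w^\perp|+\varepsilon\sigma|(\Delta d)^\perp| .$$
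Lemma 2(b) now yields, with $C$ independent of $T$,
$$\|d^\parallel\|\le F(r)\|(\Delta d)^\parallel\|+C,\qquad\|d^\perp\|\le G(r)\|(\Delta d)^\perp\|+C.$$
Since the two components are orthogonal,
$$\|d\|\le\delta\max\{F(r),G(r)\}\,\|d\|+2C.\tag{10}$$
If $\delta F(r)<1$ and $\delta G(r)<1$, then $\|d\|$ is bounded independently of $T$. Hence $|d(k)|=O(r^k)$, and $|e(k)|=O(r^k)$ by (5). The next theorem solves these two inequalities.

**Theorem 4** *For $\varepsilon>0$, let $c:=\varepsilon\sigma\delta$ and*
$$\kappa_1:=\frac{\sigma+p-c+\sqrt{(\sigma+p-c)^2-4(\sigma p-c)}}2,$$
$$\kappa_2:=\frac{\sigma-p+c+\sqrt{(\sigma-p+c)^2+4(\sigma p+c)}}2,$$
$$\bar\eta:=\frac{\sigma+\sqrt{\sigma^2+4\sigma\delta(1+\sigma\delta)}}{2(1+\sigma\delta)},\qquad\bar\varepsilon:=1-\bar\eta^2,$$
$$\eta_1:=|1-\varepsilon|+\varepsilon\delta,\qquad\eta_2:=\begin{cases}\kappa_1&\text{if }\varepsilon\le\bar\varepsilon,\\ \kappa_2&\text{if }\varepsilon>\bar\varepsilon.\end{cases}$$

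*(i) $\eta_1=\inf\{r>|p|:\delta F(r)<1\}$ and $\eta_2=\inf\{r>\max\{\sigma,|p|\}:\delta G(r)<1\}$. Moreover, $\eta_2=\bar\eta$ at $\varepsilon=\bar\varepsilon$.*

*(ii) If $\varepsilon<\varepsilon_c$, the rate of Algorithm 2 is at most $\eta:=\max\{\eta_1,\eta_2\}$. If in addition $\delta<1$, then $\eta<1$.*

*Proof.* (i) Clearly $\delta F(r)<1$ if and only if $r>\eta_1$. Likewise, $\delta G(r)<1$ if and only if both quadratics
$$q_1(r):=(r-\sigma)(r-p)-c(1-r),\qquad q_2(r):=(r-\sigma)(r+p)-c(1+r)$$
are positive. We have $q_1\le0$ at $\sigma$ and at $p$, and $q_2\le0$ at $\sigma$ and at $-p$. So their roots are real, and the larger ones, $\kappa_1$ and $\kappa_2$, satisfy $\max\{\kappa_1,\kappa_2\}\ge\max\{\sigma,|p|\}$. Consequently $\delta G(r)<1$ if and only if $r>\max\{\kappa_1,\kappa_2\}$.

It remains to see which of the two is larger. If $c=0$, then $\kappa_1=\max\{\sigma,p\}$, $\kappa_2=\max\{\sigma,-p\}$ and $\bar\varepsilon=1-\sigma^2$, and the claim is immediate. If $c>0$, let $r_0>\sigma$ solve $r_0(r_0-\sigma)=c$. Then
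$$q_1(r_0)=-q_2(r_0)=(r_0-\sigma)(r_0^2-p).$$
The quantity $r_0^2-p$ increases with $\varepsilon$. It vanishes at $\bar\varepsilon$, where $r_0=\bar\eta$, because $\bar\eta(\bar\eta-\sigma)=(1-\bar\eta^2)\sigma\delta$. Hence $\kappa_2\le r_0\le\kappa_1$ for $\varepsilon\le\bar\varepsilon$, and $\kappa_1\le r_0\le\kappa_2$ for $\varepsilon\ge\bar\varepsilon$.

(ii) If $\eta<1$, apply (10) to each $r\in(\eta,1)$. If $\eta\ge1$, the bound follows from Theorem 3. Finally, $\delta<1$ and $\varepsilon<\varepsilon_1$ give $\eta_1<1$, while $\varepsilon<\varepsilon_2$ gives $q_1(1)>0$ and $q_2(1)>0$, so that $\eta_2<1$. ∎

After expanding $p$, $c$ and $\bar\eta^2$, these are the formulae of [1, Thm. 4], with one exception. There, $\kappa_2$ has a minus sign before the square root. That sign selects the smaller root of $q_2$, which never exceeds $\sigma$, and is a misprint.

## V. Conclusions and Future Works

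For quadratic costs and a fixed symmetric consensus matrix, the stability range and the rate bound of [1] both follow from the fact that $(x^+-rx)^TK(x^++rx)$ telescopes. With $r=1$, this gives stability for all positive curvatures. With $r<1$, it gives the rate formulae.

Two questions remain. For $\delta\ge1$, the bound $\eta$ is at least 1 although the algorithm converges, so a useful rate must depend on more than $\sigma$ and $\delta$. Also, the telescoping step uses a constant matrix $K$, and time-varying networks would need a further idea.
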